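# Minimax Collective Regret of Online Federated Learning with Smooth Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— In online federated learning, $m$ clients predict for $T$ steps, communicate about $r=T/\tau$ times, and are scored by their average regret on the global loss. Mitra, Hassani and Pappas bounded this collective regret by $O(\sqrt{\tau T})$ for convex losses and $O(\tau\log T)$ for strongly convex losses. We determine the optimal dimension-free rates for smooth losses in Euclidean geometry. For Lipschitz convex losses and fixed problem constants, the rate is $\sqrt T+\tau^{2/3}T^{1/3}$. With a quadratic regularizer added, it is $\log T+\tau$ under periodic communication and $\log T+T/r^2$ under the best schedule. Unprojected federated averaging (`FedAvg`) attains all three rates. Our lower bounds allow unlimited messages and computation, provided the schedule is fixed in advance or the adversary sees when communication occurs. For fixed schedules we also determine the dependence on heterogeneity, temporal variation and (not excessively large) gradient noise. The $r^{-2/3}$ client-drift terms of `FedAvg`, which other methods avoid offline, bind every algorithm once the global gradient at the optimum may fluctuate by order $r^{-1/6}$. Finally, on a fixed schedule, clients must disagree in order to beat $\sqrt{\tau T}$, and we determine by how much.**

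## I. Introduction

The basic algorithm of federated learning (FL) is `FedAvg` [2], in which clients take local gradient steps and a server occasionally averages their models. Its theory is largely unfavorable. With heterogeneous data the local models drift apart, which adds terms of order $r^{-2/3}$ to the error after $r$ rounds [4], [5]. These terms are tight for `FedAvg` [6]–[8], but they are not inherent in the offline problem. Control variates remove them [9]. Minibatch SGD, which takes no local steps, does not incur them [6], and its accelerated version is minimax optimal under bounded heterogeneity at the optimum [8]. Drift is therefore usually treated as a defect.

Mitra, Hassani and Pappas [1] proposed an online model in which the local losses change arbitrarily over time, and asked how regret depends on the gap $\tau$ between communications. For `FedOMD`, the mirror descent form of `FedAvg`, they proved bounds of $O(\sqrt{\tau T})$ and $O(\tau\log T)$. These are the rates of a learner with feedback delay $\tau$, and one can obtain them without any local steps. This leaves open whether local steps help, and whether another algorithm could do better. We answer both questions for smooth losses in high-dimensional Euclidean space, and the answer reverses the offline picture.

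**Contributions:** First, we find the minimax collective regret for smooth Lipschitz convex losses, and show that unprojected `FedAvg` attains it (Theorem 1). For fixed problem constants, the centralized $\sqrt T$ regret takes $\Theta(T^{3/4})$ rounds. Second, for quadratically regularized losses we find the minimax regret of every fixed schedule, again attained by `FedAvg` (Theorem 2). Logarithmic regret takes $\Theta(\sqrt{T/\log T})$ rounds. Both round counts also apply to event-triggered protocols whose communication times the adversary observes.

Third, for fixed schedules we prove a tight trade-off between regret and disagreement among the clients (Theorem 3). Fourth, with stochastic gradients and a fixed schedule, we show that the better of `FedAvg` and minibatch SGD is minimax optimal, under a mild upper bound on the noise (Theorem 4).

The upper bounds for `FedAvg` adapt the averaged-iterate analysis of [3]–[5]. The main new ingredient is the lower bound. To our knowledge, it is the first to show that the $r^{-2/3}$ drift terms can be necessary for all algorithms.

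## II. Setting and Problem Formulation

There are $m\ge2$ clients. The norm is Euclidean, and $\mathcal X=\{x\in\mathbb R^n:\|x\|\le D\}$. At step $t\in[T]$, client $i$ predicts $x_{i,t}\in\mathbb R^n$ and then receives $g_{i,t}=\nabla l_{i,t}(x_{i,t})$, where $l_{i,t}:\mathbb R^n\to\mathbb R$ is convex and differentiable. With $l_t=\frac1m\sum_i l_{i,t}$, the collective regret of [1] is

$$R_T=\frac1m\sum_{t=1}^T\sum_{i=1}^m l_t(x_{i,t})-\min_{u\in\mathcal X}\sum_{t=1}^T l_t(u).\tag{1}$$

An algorithm is *feasible* if its predictions lie in $\mathcal X$, as [1] requires. Our lower bounds do not need feasibility. A bar denotes an average over clients, and the *disagreement* at step $t$ is

$$V_t=\frac1m\sum_i\|x_{i,t}-\bar x_t\|^2 .$$

**Communication constraints:** Let $T=r\tau$ with $r,\tau$ positive integers. At most $r-1$ synchronizations take place between steps, cutting time into at most $r$ *epochs*. At a synchronization the clients may share everything they know. We consider two kinds of algorithm.

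- A *scheduled* algorithm fixes its synchronization times deterministically in advance.
- An *event-triggered* algorithm lets any client call a synchronization after any step, within the same budget. Clients may also draw conclusions from the absence of a call.

The first kind is a special case of the second. Both may use shared randomness, all problem parameters and unlimited computation. We require only that predictions be square integrable.

We call a regret level $B$ *unavoidable* for a class of losses if, in some dimension depending only on the parameters, both of the following hold.

- Every scheduled algorithm has $\mathbb ER_T\ge B$ on some sequence from the class that is fixed in advance.
- Every event-triggered algorithm has $\mathbb ER_T\ge B$ against an adversary that draws from the class and observes only the past synchronization times.

**Connections to related settings:** Wan et al. [11] prove lower bounds of order $T/\sqrt r$ and $T/r$ for convex and strongly convex losses. Those bounds concern one designated client. They do not apply to the average (1), where the gains of informed clients can offset the losses of others. Patel et al. [12] evaluate each client on its own loss, which is a different objective. The closest upper bound is due to Sahu et al. [10]. For smooth losses with mildly time-varying data distributions, they show that $O((mT)^{3/4})$ rounds suffice for $O(\sqrt{T/m})$ regret.

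**Problem:** We seek the smallest dimension-free bound on (1) that any algorithm can guarantee. Throughout, $c$ and $C$ denote positive universal constants.

## III. Federated Averaging and Two Variants

Algorithm 1 is `FedOMD` with the Euclidean mirror map and no projection.

> **Algorithm 1** `FedAvg`
>
> Set $x_{i,1}=0$ for all $i$. For $t=1,\dots,T$:
>
> 1. Each client $i$ predicts $x_{i,t}$ and receives $g_{i,t}$.
> 2. It sets $x_{i,t+1}=x_{i,t}-\eta_tg_{i,t}$.
> 3. If an epoch ends at $t$, every $x_{i,t+1}$ is replaced by $\bar x_{t+1}$.

At every step, $\bar x_{t+1}=\bar x_t-\eta_t\bar g_t$. The average prediction thus reacts to all clients without delay, although no client knows it.

In the *minibatch* method [13], all clients hold the same point throughout an epoch, starting from $0$. The server then subtracts $\eta$ times the sum of the $\bar g_t$ over that epoch.

We also need a *feasible variant* of `FedAvg`. It combines dual averaging at the server, as in [16], with local moves shaped like those in a Dikin ellipsoid [17]. Let $a=2D/\eta$. At the start of an epoch, let $\theta$ be minus the sum of all earlier $\bar g_t$, and put

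$$\rho=\sqrt{a^2+\|\theta\|^2},\qquad M=I-\theta\theta^\top/\rho^2 .$$

Let $q_{i,t}$ be minus the sum of the gradients that client $i$ has received in this epoch before step $t$. The client predicts

$$x_{i,t}=\frac D\rho\,(\theta+2Mq_{i,t}).\tag{2}$$

Each of the three methods exchanges one vector with each client per round in each direction.

## IV. Minimax Regret Guarantees

**Assumption 1.** *For some $\mu\ge0$ and $L>0$, each $l_{i,t}(x)-\frac\mu2\|x\|^2$ is convex and $L$-Lipschitz.*

**Assumption 2.** *Each $\nabla l_{i,t}$ is $H$-Lipschitz.*

In this section $H=\infty$ is allowed, in which case terms containing $H$ are dropped from minima.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\mu=0$, and define*

$$Q=LD\sqrt T+\min\Big\{LD\sqrt{\tau T},\ \big(HL^2D^4\tau^2T\big)^{1/3}\Big\}.\tag{3}$$

*(i) `FedAvg` with period $\tau$ and $\eta_t=D^2/Q$ has $R_T\le4Q$ on every sequence.*

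*(ii) Regret $cQ$ is unavoidable.*

*(iii) With period $\tau$ and $\eta=D^2/(Q+2LD\tau)$, the variant (2) is feasible and has $R_T\le6Q+4LD\tau$. This is at most $10Q$ if $HDr\ge L$.*

For strongly convex losses, the placement of the synchronizations matters. If epoch $k$ has length $\tau_k$ and ends at step $t_k$, write

$$\kappa=\frac H\mu,\qquad p_k=\frac{\tau_k}{t_k},\qquad\gamma_k=\min\{1,\kappa p_k\},\qquad\Sigma=\sum_k\tau_kp_k\gamma_k .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $H\ge\mu>0$ and $D=L/\mu$.*

*(i) On any fixed schedule, `FedAvg` with $\eta_t=1/(\mu t)$ is feasible and satisfies*

$$R_T\le\frac{4L^2}\mu\,(1+\log T+\Sigma).\tag{4}$$

*In sufficiently high dimension, every algorithm using that schedule has $\mathbb ER_T\ge\frac{cL^2}\mu(1+\log T+\Sigma)$ on some fixed sequence.*

*(ii) For period $\tau$, this minimax regret has order*

$$\frac{L^2}\mu\Big(\log T+\tau\big(1+\log\min\{\kappa,r\}\big)\Big).$$

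*(iii) For the schedule $t_k=\lceil T(k/r)^3\rceil$, with empty epochs removed, the right side of (4) is at most $C$ times*

$$\frac{L^2}\mu\Big(1+\log T+\frac Tr\min\Big\{1,\frac\kappa r\Big\}\Big),\tag{5}$$

*and $c$ times (5) is unavoidable.*

The next result explains why the clients of an optimal algorithm must drift apart.

**Theorem 3.** *Fix $\Delta>0$, and consider $L$-Lipschitz linear losses in sufficiently high dimension. Suppose a scheduled algorithm satisfies $\mathbb E\frac1T\sum_t\sqrt{V_t}\le\Delta$ on every such sequence. Then on one of them,*

$$\mathbb ER_T\ge\frac1{32}\min\Big\{LD\sqrt{\tau T},\ \frac{LD^2\tau}\Delta\Big\}.\tag{6}$$

*On these losses, `FedAvg` with period $\tau$ and $\eta_t=\min\{\Delta/(L\tau),\,D/(L\sqrt T)\}$ has $\sqrt{V_t}\le\Delta$ and $R_T\le LD\sqrt T+LD^2\tau/(2\Delta)$.*

The proofs are in Section VI.

**Discussion:** For fixed positive $L,D,H$, (3) has order $\sqrt T+T/r^{2/3}$. So $\Theta(T^{3/4})$ rounds are necessary and sufficient for $O(\sqrt T)$ regret, whereas the bound of [1] needs $\Omega(T)$ rounds. In Theorem 2, `FedAvg` coincides with Euclidean `FedOMD`, including its step size, because the projection is never active. For fixed $\kappa$, the product $\tau\log T$ becomes a sum, and no knowledge of $H$ is needed.

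Theorem 3 shows where the exponent $2/3$ comes from. Disagreement $\Delta$ is needed to bring the regret down to $LD^2\tau/\Delta$, and curvature charges about $H\Delta^2T$ for it. Balancing the two gives the last term of (3). Methods that keep all clients at a common point cannot beat $LD\sqrt{\tau T}$.

## V. Guarantees with Stochastic Gradients

We now replace Assumption 1 by the conditions customary in the offline theory [4]–[8], together with a parameter $G$ for variation over time.

**Assumption 3.** *The losses are fixed in advance. Some minimizer $u$ in (1) satisfies, for every $t$,*

$$\|\nabla l_t(u)\|\le G,\qquad\frac1m\sum_i\|\nabla l_{i,t}(u)-\nabla l_t(u)\|^2\le\zeta^2 .$$

*Client $i$ receives $g_{i,t}+\omega_{i,t}$ in place of $g_{i,t}$. Given the past, the $\omega_{i,t}$ are independent across clients, have mean zero, and have second moment at most $\sigma^2$.*

**Theorem 4.** *Let Assumptions 2 and 3 hold, with $0<H<\infty$ and $\sigma\le HD\sqrt{mT}$. Put $\nu^2=\zeta^2+\sigma^2/\tau$ and*

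$$Q'=HD^2\tau+GD\sqrt T+\sigma D\sqrt{\frac Tm}+\min\Big\{GD\sqrt{\tau T},\ \big(H\nu^2D^4\tau^2T\big)^{1/3}\Big\}.\tag{7}$$

*With period $\tau$ and a suitable constant step size, $\mathbb ER_T\le CQ'$ holds for the minibatch method if the first entry of the minimum is smaller, and for `FedAvg` otherwise. In sufficiently high dimension, every scheduled algorithm has $\mathbb ER_T\ge cQ'$ on some instance.*

**Discussion:** Dividing the second entry of the minimum by $T$ gives, up to constants,

$$\frac{(H\zeta^2D^4)^{1/3}}{r^{2/3}}+\frac{(H\sigma^2D^4)^{1/3}}{\tau^{1/3}r^{2/3}} .$$

These are the two drift terms in the offline rate of `FedAvg` [5]–[8]. A static problem with an interior optimum has $G=0$, and the minibatch method then avoids both. By Theorem 4, no scheduled algorithm avoids them once

$$G\ge(HD\nu^2)^{1/3}\,r^{-1/6}.$$

A vanishing amount of temporal variation therefore makes `FedAvg` minimax optimal. In the hard instances for these terms, the local losses differ only by linear functions, so assuming similar Hessians would not remove them.

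As an example, fix positive $H,D,\zeta,\sigma$, and let $G=\sigma/\sqrt m$ with $T\ge m^3$ large. Then regret $O(\sqrt{T/m})$ is possible if and only if $r=\Omega((mT)^{3/4})$. The round count obtained in [4], [10] is thus necessary for this class.

## VI. Analysis

We start with the upper bounds. Let $u$ be a minimizer in (1), and define

$$B_{i,t}(y)=l_{i,t}(y)-l_{i,t}(x_{i,t})-\langle g_{i,t},y-x_{i,t}\rangle\ge0,$$

$$A_t=\frac1m\sum_iB_{i,t}(u),\qquad C_t=\frac1{m^2}\sum_{i,j}B_{i,t}(x_{j,t}).$$

**Lemma 1.** *For any predictions,*

$$R_T=\sum_t\big(\langle\bar g_t,\bar x_t-u\rangle+C_t-A_t\big).\tag{8}$$

*Assumption 2 gives $C_t\le HV_t$. Assumption 1 gives $C_t\le3L\sqrt{V_t}+\mu V_t$ and $A_t\ge\frac\mu2\|\bar x_t-u\|^2$.*

*Proof.* To obtain (8), average the identity

$$l_{i,t}(x_{j,t})-l_{i,t}(u)=\langle g_{i,t},x_{j,t}-u\rangle+B_{i,t}(x_{j,t})-B_{i,t}(u)$$

over $i$ and $j$. With $d=\|y-x_{i,t}\|$, Assumption 2 gives $B_{i,t}(y)\le Hd^2/2$. Assumption 1 gives $\mu d^2/2\le B_{i,t}(y)\le2Ld+\mu d^2/2$. Now use $m^{-2}\sum_{i,j}\|x_{i,t}-x_{j,t}\|^2=2V_t$ and Jensen's inequality. □

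For `FedAvg` with exact gradients, the recursion for $\bar x_t$ yields

$$\langle\bar g_t,\bar x_t-u\rangle=\frac{\|\bar x_t-u\|^2-\|\bar x_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2\|\bar g_t\|^2 .\tag{9}$$

*Proof.* (**Theorem 1(i), (iii)**) Each client stays within $\eta L\tau$ of the common point at which the epoch started, so $V_t\le(\eta L\tau)^2$. By (8) and (9),

$$R_T\le\frac{D^2}{2\eta}+\frac{\eta L^2T}2+T\min\{H\eta^2L^2\tau^2,\ 3\eta L^2\tau\}.\tag{10}$$

For $\eta=D^2/Q$, the three terms are at most $Q/2$, $Q/2$ and $3Q$. This proves (i).

For (iii), we have $a\ge4L\tau$ and $0\preceq M\preceq I$. If $\|q\|\le a/4$, then $\rho^2\ge2a\|\theta\|$ gives

$$|\langle\theta,Mq\rangle|=\frac{a^2|\langle\theta,q\rangle|}{\rho^2}\le\frac{a^2}8 .$$

Hence $\|\theta+2Mq\|^2\le\|\theta\|^2+a^2/2+a^2/4\le\rho^2$, and (2) is feasible. Also $\sqrt{V_t}\le2DL\tau/a=\eta L\tau$.

Now let $q=-\sum_t\bar g_t$ over one epoch, and let $\rho_+$ be the next value of $\rho$. Then

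$$\rho_+^2=\big(\rho+\langle\theta,q\rangle/\rho\big)^2+\langle q,Mq\rangle .$$

The expression in parentheses is at least $\rho/2$, so $\rho_+\le\rho+(\langle\theta,q\rangle+\langle q,Mq\rangle)/\rho$. Averaging (2) and expanding $\langle q,Mq\rangle$ gives, over this epoch,

$$\sum_t\langle\bar g_t,\bar x_t\rangle=-\frac D\rho\big(\langle\theta,q\rangle+\langle q,Mq\rangle\big)+\frac D\rho\sum_t\langle\bar g_t,M\bar g_t\rangle\le D(\rho-\rho_+)+\frac{DL^2\tau}a .$$

Initially $\rho=a$, and the final $\rho$ is at least $\|\sum_{t\le T}\bar g_t\|$. Therefore

$$\sum_{t\le T}\langle\bar g_t,\bar x_t-u\rangle\le Da+\frac{DL^2T}a=\frac{2D^2}\eta+\frac{\eta L^2T}2 .$$

So (10) holds with first term $2D^2/\eta$, which gives the stated bound. Finally, $HDr\ge L$ implies $LD\tau\le Q$. □

*Proof.* (**Theorem 2, upper bounds**) Let $f_{i,t}=l_{i,t}-\frac\mu2\|\cdot\|^2$. The local update reads

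$$t\,x_{i,t+1}=(t-1)x_{i,t}-\nabla f_{i,t}(x_{i,t})/\mu .$$

By induction, all iterates have norm at most $L/\mu$, and so $\|\bar g_t\|\le2L$. We have $V_1=0$. For $t>1$ in epoch $k$, unrolling to the start of the epoch (with $t_0=0$) gives

$$\sqrt{V_t}\le\frac L\mu\cdot\frac{t-1-t_{k-1}}{t-1}\le\frac{Lp_k}\mu .$$

Lemma 1 then gives $C_t\le4L^2p_k\gamma_k/\mu$. As in [15], the distance terms of (9) telescope after subtracting $\frac\mu2\|\bar x_t-u\|^2$. The remaining terms sum to at most $2L^2(1+\log T)/\mu$, which proves (4).

For period $\tau$ we have $p_k=1/k$. Thus $\Sigma=\tau\sum_{k\le r}k^{-1}\min\{1,\kappa/k\}$, which has order $\tau(1+\log\min\{\kappa,r\})$.

For the cubic schedule, $\tau_k<3Tk^2/r^3+1$. Nonempty epochs with $3Tk^2/r^3<1$ have length one, and together contribute at most $1+\log T$ to $\Sigma$. The other epochs have $\tau_k\le6Tk^2/r^3$ and $p_k\le6/k$. They contribute at most $\min\{36T/r,\ 216\kappa T/r^2\}$. □

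*Proof.* (**Theorem 4, upper bounds**) Take $u$ from Assumption 3, and let $d_{i,t}=g_{i,t}-\nabla l_{i,t}(u)$. A convex $H$-smooth function satisfies $\|d_{i,t}\|^2\le2HB_{i,t}(u)$ [19, Thm. 2.1.5]. Hence

$$\frac1m\sum_i\|d_{i,t}\|^2\le2HA_t,\qquad\|\bar g_t\|^2\le2G^2+4HA_t .$$

For `FedAvg`, the stochastic form of (9) gives

$$\mathbb E\sum_t\langle\bar g_t,\bar x_t-u\rangle\le\frac{D^2}{2\eta}+\eta T\Big(G^2+\frac{\sigma^2}m\Big)+2\eta H\sum_t\mathbb EA_t .$$

The vector $x_{i,t}-\bar x_t$ is $-\eta$ times the sum, over earlier steps $t'$ of the epoch, of $\nabla l_{i,t'}(u)+\omega_{i,t'}+d_{i,t'}$ centered across clients. Centering does not increase a mean square, so

$$\mathbb EV_t\le3\eta^2\Big(\tau^2\zeta^2+\tau\sigma^2+2H\tau\sum_{t'}\mathbb EA_{t'}\Big).$$

If $\eta\le1/(4H\tau)$, then $2\eta H+6\eta^2H^2\tau^2\le1$, and the terms $-A_t$ in (8) absorb all other occurrences of $A_t$. We obtain

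$$\mathbb ER_T\le\frac{D^2}{2\eta}+\eta T\Big(G^2+\frac{\sigma^2}m\Big)+3H\eta^2\tau^2\nu^2T .$$

For the minibatch method, $V_t=0$, and the $\bar g_t$ of an epoch are determined at its start. Summing over that epoch,

$$\mathbb E\Big\|\sum_t(\bar g_t+\bar\omega_t)\Big\|^2\le\tau\sum_t(2G^2+4H\,\mathbb EA_t)+\frac{\tau\sigma^2}m .$$

Applying (9) once per epoch, under the same restriction on $\eta$, gives

$$\mathbb ER_T\le\frac{D^2}{2\eta}+\eta T\Big(\tau G^2+\frac{\sigma^2}m\Big).$$

The choice $\eta=D^2/(4Q')$ proves both claims. □

**The hard losses.** We turn to the lower bounds. Two groups of clients will receive gradients that cancel in all but one coordinate, and neither group can tell which. Pairs of strings of this kind are familiar from the communication proof of Khrapchenko's formula-size bound [18].

Cut time into consecutive *blocks*, with no synchronization between two steps of the same block. We use either the epochs of a fixed schedule or *standard blocks*. A standard block ends at a synchronization, after $\tau$ steps, or at step $T$, whichever comes first. There are at most $\sum_k\lceil\tau_k/\tau\rceil\le2r$ standard blocks. For a scheduled algorithm they are deterministic, so the losses below can be drawn in advance. A bound in expectation then holds for some fixed sequence.

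Fix $w>0$. Block $k$ has its own set of $b_k\ge4$ coordinates, with orthogonal projection $P_k$. Put $\epsilon_k=w/\sqrt{b_k}$. Draw a uniform sign vector $Y$ on these coordinates and a uniform coordinate $J$ among them, independently of each other and of everything else. Let $Y'$ agree with $Y$ at $J$ and equal $-Y$ elsewhere.

Let $\alpha=2\lfloor m/2\rfloor/m\in[2/3,1]$. Give $y_{i,k}=\epsilon_kY/\alpha$ to $\lfloor m/2\rfloor$ clients and $y_{i,k}=\epsilon_kY'/\alpha$ to another $\lfloor m/2\rfloor$. If one client is left over, give it $y_{i,k}=0$. Then

$$s_k:=\frac1m\sum_iy_{i,k}=\epsilon_kY_Je_J,\qquad\|y_{i,k}\|\le\frac w\alpha\le\frac{3w}2 .$$

For $h_k>0$, define the Huber function

$$\phi_k(z)=\max_{\|v\|\le\epsilon_k}\Big\{\langle v,z\rangle-\frac{\|v\|^2}{2h_k}\Big\},$$

and let $\phi_k=0$ if $h_k=0$. It is convex, $\epsilon_k$-Lipschitz and $h_k$-smooth, and $\phi_k(z)\le h_k\|z\|^2/2$. Throughout block $k$, the losses are

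$$l_{i,t}(x)=\langle y_{i,k},x\rangle+\phi_k(P_kx)+\frac\mu2\|x-z_k\|^2,\tag{11}$$

where $z_k$ depends only on earlier blocks and $P_kz_k=0$.

If $h_k+\mu>0$ and $\|v\|\le\epsilon_k$, then for every $z$,

$$\langle v,z\rangle+\phi_k(z)+\frac\mu2\|z\|^2\ge-\frac{\|v\|^2}{2(h_k+\mu)} .\tag{12}$$

To see this, use the point $-h_kv/(h_k+\mu)$ in the maximum defining $\phi_k$, and complete the square.

**Lemma 2.** *Let $h_k+\mu>0$. Fix an event-triggered algorithm, a client $i$ and an integer $j\ge1$. Let $\mathcal E$ be the event that block $k$ has a $j$-th step, and call that step $t$. Then*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,l_t(x_{i,t})\big]\ge-\frac{\epsilon_k^2}{2b_k(h_k+\mu)} .\tag{13}$$

*Proof.* Condition on the algorithm's randomness and on the draws of all earlier blocks. This fixes the run up to the start of block $k$. Condition also on $Y'$ if client $i$ is in the second group, and on $Y$ otherwise. Each of $Y$ and $Y'$, taken alone, is independent of $J$. So $J$ is still uniform, and it is the only remaining randomness in the block. In particular, $\mathcal E=\{J\in S\}$ for some set $S$. If $S$ is empty, the conditional expectation is zero.

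On $\mathcal E$, all that client $i$ has seen within the block is its own gradients and the absence of a synchronization. Its prediction $x_{i,t}$ is therefore the same for all $J\in S$. The possible values of $s_k$ are orthogonal, so $v=\mathbb E[s_k\mid J\in S]$ has $\|v\|^2=\epsilon_k^2/|S|$. Since $\|x-z_k\|\ge\|P_kx\|$, inequality (12) bounds the conditional expectation below by

$$-\frac{|S|}{b_k}\cdot\frac{\epsilon_k^2}{2|S|(h_k+\mu)} .$$

This does not depend on $S$, and (13) follows. □

**Lemma 3.** *Let $\delta=D/\sqrt{2r}$ and $0<\epsilon_0\le\min\{w/2,\ (Hw^2\delta/4)^{1/3}\}$. There are convex $H$-smooth losses of the form (11), with $\mu=0$ and standard blocks, against which every event-triggered algorithm has*

$$\mathbb ER_T\ge T\epsilon_0\delta/8 .$$

*These losses are $2w$-Lipschitz. At every point they satisfy the two gradient bounds of Assumption 3 with $G=2\epsilon_0$ and $\zeta=3w/2$.*

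*Proof.* In every block take

$$b=\lceil w^2/\epsilon_0^2\rceil\ge4,\qquad\epsilon=w/\sqrt b\in[\epsilon_0/2,\epsilon_0],\qquad h=\frac{4\epsilon}{b\delta}=\frac{4\epsilon^3}{w^2\delta}\le H .$$

The dimension is $2rb$. The gradient bounds follow from $\|y_{i,k}\|\le3w/2$, $\|s_k\|=\epsilon$ and $\|\nabla\phi_k\|\le\epsilon$.

Sum (13) over $k\le2r$ and $j\le\tau$. The expected total loss of each client is at least $-T\epsilon^2/(bh)=-T\epsilon\delta/4$.

The point $u=-(\delta/\epsilon)\sum_ks_k$, summed over the blocks that occur, lies in $\mathcal X$. At every step,

$$l_t(u)\le-\epsilon\delta+h\delta^2/2\le-\epsilon\delta/2 .$$

Thus $\mathbb ER_T\ge T\epsilon\delta/4\ge T\epsilon_0\delta/8$. □

We will use the identities

$$T\delta=D\sqrt{\tau T/2},\qquad T\delta\,(Hw^2\delta)^{1/3}=\big(Hw^2D^4\tau^2T/4\big)^{1/3}.\tag{14}$$

To prove a lower bound that is a sum of a few terms, it suffices to give an instance for each term.

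*Proof.* (**Theorem 1(ii)**) In one dimension, give all clients the loss $L\xi_tx$, with independent uniform signs $\xi_t$. Every prediction has expected loss zero. By Khintchine's inequality,

$$\mathbb ER_T=LD\,\mathbb E\Big|\sum_t\xi_t\Big|\ge LD\sqrt{T/2}.$$

If $H>0$, apply Lemma 3 with $w=L/2$ and the largest permitted $\epsilon_0$. By (14), this gives the second term of (3). □

*Proof.* (**Theorem 2, lower bounds**) Set $w=L/3$. We recenter the quadratic term over time, as in the centralized lower bound of [14].

*The term $\Sigma$.* Use the epochs as blocks. Each $p_k^2\gamma_k$ is at most one. Let $k_0$ be the smallest index with $\sum_{k\ge k_0}p_k^2\gamma_k\le2$. If $k_0>1$, this sum exceeds one, and so

$$\sum_{k\ge k_0}\tau_kp_k\gamma_k=\sum_{k\ge k_0}t_kp_k^2\gamma_k\ge t_{k_0}\ge\sum_{k<k_0}\tau_kp_k\gamma_k .$$

In either case, the epochs $k\ge k_0$ carry at least half of $\Sigma$.

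Before epoch $k_0$, use the loss $\frac\mu2\|x\|^2$. From then on use (11), with $z_{k_0}=0$ and

$$b_k=\lceil4/\gamma_k\rceil,\qquad h_k+\mu=\frac{\mu\gamma_k}{p_k}\in[\mu,H],\qquad z_{k+1}=z_k-\frac{p_k}{2\mu}s_k .$$

Then $w^2\gamma_k/5\le\epsilon_k^2\le w^2\gamma_k/4$, and orthogonality gives $\|\mu z_k\|^2\le w^2/8$. The Lipschitz constant in Assumption 1 is thus at most $3w/2+\epsilon_k+\|\mu z_k\|\le L$.

Let $u\in\mathcal X$ be the last point of the sequence $(z_k)$. In the coordinates of block $k$, the vector $u-z_j$ equals $-p_ks_k/(2\mu)$ for $j\le k$ and vanishes for $j>k$. Since $\tau_kh_k\le\mu t_k$,

$$\sum_tl_t(u)\le\sum_{k\ge k_0}\epsilon_k^2\Big(-\frac{\tau_kp_k}{2\mu}+\frac{\tau_kh_k+\mu t_k}2\cdot\frac{p_k^2}{4\mu^2}\Big)\le-\sum_{k\ge k_0}\frac{\tau_kp_k\epsilon_k^2}{4\mu}.\tag{15}$$

By Lemma 2, each client's expected loss in epoch $k\ge k_0$ is at least $-\tau_kp_k\epsilon_k^2/(8\mu)$. Its earlier losses are nonnegative. Hence $\mathbb ER_T\ge w^2\Sigma/(80\mu)$.

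*The logarithmic term.* Give all clients the loss $\langle s_t,x\rangle+\frac\mu2\|x-z_t\|^2$. Here $s_t=\pm we_t$ has a fresh uniform sign, $z_1=0$, and $z_{t+1}=z_t-s_t/(2\mu t)$. Since $\|\mu z_t\|\le w$, Assumption 1 holds and $z_{T+1}\in\mathcal X$. Every prediction has nonnegative expected loss, whatever the communication. The calculation (15), with blocks of length one, gives

$$\mathbb ER_T\ge\frac{w^2}{4\mu}\sum_{t\le T}\frac1t .$$

This completes (i) and (ii).

*The last term of (5).* Use standard blocks with $z_k=0$ and

$$h+\mu=\mu\min\{\kappa,r\},\qquad b=\big\lceil16r/\min\{\kappa,r\}\big\rceil .$$

By Lemma 2, each client's expected total loss is at least $-T\epsilon^2/(16\mu r)$. The point $u=-\sum_ks_k/(4\mu r)$ lies in $\mathcal X$ and satisfies

$$l_t(u)\le-\frac{\epsilon^2}{4\mu r}+\Big(\frac h2+\mu r\Big)\frac{\epsilon^2}{16\mu^2r^2}\le-\frac{\epsilon^2}{8\mu r}.$$

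Therefore

$$\mathbb ER_T\ge\frac{Tw^2}{16\mu rb}\ge\frac{w^2T}{272\,\mu r}\min\Big\{1,\frac\kappa r\Big\}.\qquad\square$$

*Proof.* (**Theorem 3**) The claim about `FedAvg` follows from $V_t\le(\eta L\tau)^2$ and (10) with $H=0$.

For the lower bound, use standard blocks with $h=\mu=0$ and $w=2L/3$. Choose $b$ and $\epsilon$ as in Lemma 3, starting from

$$\epsilon_0=\min\{w/2,\ 3w\delta/(8\Delta)\}.$$

Put $\lambda=\alpha/b\le1/4$. For every client, including a leftover one, $\mathbb E[s_k\mid y_{i,k}]=\lambda y_{i,k}$. The schedule is fixed, so given the algorithm's randomness and the earlier draws, a prediction in block $k$ is a function of $y_{i,k}$. Thus $\mathbb E\langle s_k,x_{i,t}\rangle=\lambda\,\mathbb E\langle y_{i,k},x_{i,t}\rangle$. Averaging over $i$ and rearranging,

$$(1-\lambda)\,\mathbb E\langle s_k,\bar x_t\rangle=\frac\lambda m\sum_i\mathbb E\langle y_{i,k},x_{i,t}-\bar x_t\rangle\ge-\frac{\epsilon^2}w\,\mathbb E\sqrt{V_t}.$$

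The comparator of Lemma 3 now has loss $-\epsilon\delta$ at each step. Hence

$$\mathbb ER_T\ge T\epsilon\delta-\frac{4\epsilon^2}{3w}T\Delta\ge\frac{T\epsilon\delta}2\ge\frac{T\epsilon_0\delta}4,$$

which implies (6). □

The last proof needs a standard fact about Gaussian observations.

**Lemma 4.** *Let a uniform sign $\xi$ be observed through $N$ samples $v\xi+\sigma Z_j$, with independent standard Gaussians $Z_j$. Its posterior mean satisfies $\mathbb E\hat\xi^2\le\beta:=Nv^2/\sigma^2$.*

*Proof.* We have $\hat\xi=\tanh(\beta\xi+\sqrt\beta Z)$ for a standard Gaussian $Z$ independent of $\xi$. Since $\tanh$ is odd and $1$-Lipschitz,

$$\mathbb E\hat\xi^2=\mathbb E\,\xi\hat\xi=\mathbb E\tanh(\beta+\sqrt\beta Z)\le\beta.\qquad\square$$

*Proof.* (**Theorem 4, lower bound**) The term $GD\sqrt T$ follows from the random linear losses used for Theorem 1(ii).

*The term $HD^2\tau$.* In standard block $k$, give $\lfloor m/2\rfloor$ clients the loss $\frac H2(\langle e_k,x\rangle-\xi_k\delta)^2$, with a fresh uniform sign $\xi_k$. Give the other clients zero loss, and use no noise. All losses and gradients vanish at $u=\delta\sum_k\xi_ke_k\in\mathcal X$. At least half of the clients predict independently of $\xi_k$ during the block. Each of them has expected global loss at least $H\delta^2/6$ per step. Since all losses are nonnegative, $\mathbb ER_T\ge HD^2\tau/24$.

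*The term $\sigma D\sqrt{T/m}$.* Suppose $\sigma>0$. In one dimension, let every loss be $\frac h2(x-\xi D)^2$, with a single uniform sign $\xi$ and $h=\sigma/(2D\sqrt{mT})\le H$. Use Gaussian noise of variance $\sigma^2$. All gradients vanish at $u=\xi D$. The entire feedback amounts to $mT$ samples as in Lemma 4, with $\beta=1/4$. Hence

$$\mathbb ER_T\ge\frac38hD^2T=\frac3{16}\sigma D\sqrt{T/m}.$$

*The last term.* We may assume $G,\nu>0$. Let

$$w=\max\{2\zeta/3,\ \sigma/\sqrt\tau\}\ge\nu/2,\qquad\epsilon_0=\min\{G/2,\ w/2,\ (Hw^2\delta/4)^{1/3}\}.$$

If $w=2\zeta/3$, Lemma 3 gives $\mathbb ER_T\ge T\epsilon_0\delta/8$ without noise.

If $w=\sigma/\sqrt\tau$, keep the numbers $b,\epsilon,h$ of Lemma 3, but give block $k$ a single coordinate. All clients receive $y_{i,k}=s_k=\epsilon\xi_ke_k$, and the noise is Gaussian with variance $\sigma^2$ along $e_k$. Subtracting the known term $\nabla\phi_k$, a client has at most $\tau$ noisy samples of $s_k$ during the block. By Lemma 4, its posterior mean $v$ satisfies

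$$\mathbb E\|v\|^2\le\tau\epsilon^4/\sigma^2=\epsilon^2/b .$$

So (12) again yields (13), and the proof of Lemma 3 gives the same regret bound.

If $w\ge H\delta$, then $\epsilon_0\ge\frac12\min\{G,(Hw^2\delta)^{1/3}\}$, and (14) gives the last term of (7). If $w<H\delta$, then $T\delta(Hw^2\delta)^{1/3}\le HD^2\tau/2$, so that term is covered by the bound $HD^2\tau/24$ proved above. □

## VII. Conclusion

We determined the dimension-free minimax collective regret of online FL for three classes of smooth Euclidean losses: Lipschitz convex losses, their quadratically regularized versions, and convex losses with bounded heterogeneity and noise. `FedAvg` is optimal for the first two, and for the third once the global loss may vary slightly over time. Client drift is what allows the average prediction to follow a changing global loss between communications, and its $r^{-2/3}$ cost is inherent in the problem.

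These results concern the regret averaged over clients, not that of the worst client. They do not settle small dimensions, non-Euclidean norms, constraint sets other than balls, or random schedules concealed from the adversary.
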